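# The Price of Slow States in Non-Stationary Goal-Oriented Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-stationary stochastic shortest path, Chen and Luo (2022) proved that the minimax dynamic regret is of order $(B_\star NT_\star(\Delta_c+B_\star^2\Delta_P))^{1/3}K^{2/3}$, up to lower-order terms. Here $K$ is the number of episodes, $N$ is the number of state-action pairs, $B_\star$ bounds the optimal cost, $\Delta_c$ and $\Delta_P$ are the variations of costs and transitions, and $T_\star$ bounds the optimal hitting time from the initial state. The omitted terms grow with $T_{\max}$, the corresponding bound over all states. We show that such terms are unavoidable and can dominate. A two-state example forces regret $\Omega(B_\star N\min\{K,\,T_{\max}\Delta_P,\,N+\sqrt{NT_\star\Delta_PK}\})$, because of a state that no optimal policy visits. We extend this bound to drifting costs and give a matching algorithm for models with a bounded number of successors per pair. For these models, this determines the minimax regret up to logarithmic factors, with no terms omitted, whenever it is below $B_\star K$. In particular, the regret reaches $B_\star$ per episode at a transition drift of $\tilde\Theta(1/(N\min\{T_{\max},N^2T_\star\}))$ per episode, which can be $N^2$ times smaller than the known rate suggests.

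## 1 Introduction

In goal-oriented reinforcement learning, a learner must repeatedly reach a goal in an unknown environment at small total cost. The standard model is the Stochastic Shortest Path (SSP) problem. When costs and transitions change between episodes, performance is measured by *dynamic regret*, which compares each episode with that episode's optimal policy.

Two hitting times of the optimal policies enter this problem: $T_\star$, measured from the initial state, and $T_{\max}$, measured from the worst state. Chen and Luo (2022) first obtained a regret bound in terms of $T_{\max}$. They then replaced $T_{\max}$ by $T_\star$ in the leading term, which matched their lower bound. Polynomial dependence on $T_{\max}$ remains in their lower-order terms. When the environment drifts at a constant rate, these terms are linear in $K$, just like the leading one.

One might expect this dependence to be an artifact. In stationary SSP, hitting times affect regret only logarithmically (Tarbouriech et al., 2021). Moreover, $T_{\max}$ may come from a state that no optimal policy visits. We show that the dependence is real, and we determine it. Our contributions are the following.

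- In Section 3, a two-state example with fixed costs gives the lower bound stated in the abstract. It can equal $\Omega(B_\star K)$ where the known rate is $B_\star K/N^{2/3}$.
- Also in Section 3, we treat drifting costs and transitions together. Up to the level $B_\star K$ and logarithmic factors, the regret is at least
$$\Lambda(N)=\min\Big\{NT_{\max}(\Delta_c+B_\star\Delta_P),\ \ B_\star N^2+N\sqrt{B_\star T_\star(\Delta_c+B_\star N\Delta_P)K}\Big\}.$$
- In Sections 4 and 5, we give an algorithm that matches our full lower bound when each pair has a bounded number of successors. Our hard instances and those of Chen and Luo have this property. For arbitrary transitions, the algorithm still has a polynomial regret bound in which $T_{\max}$ appears only inside logarithms.

**Techniques.** The best action at a state with hitting time $T_{\max}$ can be changed using only $O(1/T_{\max})$ variation. Such a state is a *trap*. Its optimal cost is $B_\star$, but a learner who must find the exit again pays about $B_\star N$, and she cannot abandon the episode. We place the trap behind a *gate* whose wrong actions are revealed only by falling in. For drifting costs, we build a trap with $O(\log N)$ levels that change at geometrically spaced rates.

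Our algorithm borrows two ideas from Chen and Luo: splitting each episode into two phases, and estimating costs and transitions on separate schedules. The main addition is to estimate the transitions twice. A long window predicts the cost of a policy, and a short window predicts whether the policy will fail to reach the goal.

**Related Work.** The $K^{2/3}$ rate under a variation budget is due to Besbes et al. (2014) for bandits. Mao et al. (2021) and Gerogiannis et al. (2026) prove lower bounds for drifting and switching finite-horizon models, in which episodes end on their own. Zhao et al. (2022) study dynamic regret in SSP with fixed transitions. We know of no improvement on the bounds of Chen and Luo (2022) for their model.

Several of our ingredients have precedents. The simpler trap resembles the stationary hard instance of Rosenberg et al. (2020). Chen et al. (2023) use a rarely reached region that is hard to leave in a lower bound for best-policy identification. Costs discovered only on arrival go back to Papadimitriou and Yannakakis (1991). One term of our rate comes from the hidden-change argument for bandits (Garivier and Moulines, 2011; Wei et al., 2016; Zhang, 2026).

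On the algorithmic side, our penalty is a form of confidence widening (Cheung et al., 2020; Wei and Luo, 2021). Our analysis adapts the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2024). Wang et al. (2025) also use Hellinger distance to obtain horizon-free bounds.

## 2 Preliminaries

An instance has a finite state space, an initial state $s_{\rm init}$, a goal $g$, and at most $N$ state-action pairs. As in the lower bound of Chen and Luo, action sets may depend on the state, so $N$ plays the role of their $SA$.

The environment fixes a model for each of the $K$ episodes in advance. Playing the pair $x$ in episode $k$ produces a cost in $[0,1]$ with mean $c_k(x)$ and, independently, a next state drawn from $P_{k,x}$. Each episode starts at $s_{\rm init}$ and lasts until $g$ is reached.

**Learning Objective.** A policy maps states to actions. It is *proper* if it reaches $g$ almost surely from every state. Let $V_k^\star$ be the least expected cost of a proper policy in episode $k$. The dynamic regret $R_K$ is the learner's total cost minus $\sum_kV_k^\star(s_{\rm init})$. It is infinite if some episode never ends.

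We consider the instances satisfying three conditions.

1. Every episode has an optimal proper policy $\pi_k^\star$ whose expected cost is at most $B_\star$ from every state. Its expected hitting time is at most $T_{\max}$ from every state and at most $T_\star$ from $s_{\rm init}$.
2. $\sum_{k<K}\|c_{k+1}-c_k\|_\infty\le\Delta_c$ and $\sum_{k<K}\max_x\|P_{k+1,x}-P_{k,x}\|_1\le\Delta_P$.
3. Over all episodes, each pair has at most $\Gamma$ possible successors. With $S$ states, $\Gamma=S+1$ is always valid.

Let $\mathfrak R_\Gamma$ be the minimax value of $\mathbb E[R_K]$ over these instances. The learner knows the pairs and the parameters above, but not the successors. We assume throughout that $K\ge N\ge128$, $B_\star\ge2$, $4B_\star\le T_\star\le T_{\max}$ and $3\le\Gamma\le N+1$.

**Other Notations.** The previously known rate, including its stationary term, and our rate are
$$\Psi_0(N)=B_\star\sqrt{NK}+\big(B_\star NT_\star(\Delta_c+B_\star^2\Delta_P)\big)^{1/3}K^{2/3},$$
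$$\Psi(N)=\Psi_0(N)+\sqrt{B_\star NT_\star\Delta_cK}+\Lambda(N).$$
Let $\iota=C_0\ln(NKT_{\max})$ for a sufficiently large absolute constant $C_0$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\iota$. The Hellinger distance is $d_{\rm H}(p,q)=\|\sqrt p-\sqrt q\|_2$.

## 3 Lower Bound

We begin with drifting transitions.

**Theorem 1.** *For every learner, there is an instance with two states, $\lfloor N/2\rfloor$ actions, and fixed, known, deterministic costs on which*
$$\mathbb E[R_K]=\Omega\Big(B_\star N\min\big\{K,\ T_{\max}\Delta_P,\ N+\sqrt{NT_\star\Delta_PK}\big\}\Big).$$

The first state is the gate. Its actions are free and leave the state after $T_\star$ steps on average. One hidden action always leads to the goal, while each of the others leads to the trap with a small probability $p$. In the trap every step costs $B_\star/T_{\max}$. One hidden action exits at rate $1/T_{\max}$, and the others are about $N$ times slower.

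Finding the hidden action of the gate takes about $N$ falls, so the environment redraws it every $N/p$ episodes. Each redraw uses variation of order $p/T_\star$, so the budget pays for about $\sqrt{NT_\star\Delta_PK}$ falls. The trap is redrawn about once per fall, which allows $T_{\max}\Delta_P$ falls. Each fall costs about $B_\star N$.

For example, take $\Delta_c=0$, $T_{\max}=N^2T_\star$ and $\Delta_P=K/(N^3T_\star)$. Theorem 1 gives $\Omega(B_\star K)$ for every $K$, whereas $\Psi_0(N)=O(B_\star K/N^{2/3})$ for large $K$. This is consistent with Theorem 5 of Chen and Luo, but shows that the terms it omits cannot be discarded.

The general bound is as follows.

**Theorem 2.** $\mathfrak R_3=\Omega\big(\min\{B_\star K,\Psi(N)\}/\ln^4N\big)$.

The main new step is a trap with fixed transitions. Hiding one free exit among exits of price $B_\star N$ uses cost variation $B_\star N/T_{\max}$ per redraw. Doing so after every fall would lose a factor of $N$. We instead put several levels in series, each twice as expensive as the previous one and redrawn half as often. The lower levels limit how often the learner can inspect the higher ones, so the expensive hidden actions stay hidden for longer. Both theorems are proved in Appendix B.

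## 4 Basic Framework: Runs and Rescue

**Datasets.** For a set $\mathcal D$ of samples, let $\mathbf n(x)$ be the number of samples of the pair $x$, and let $\hat c(x)$ and $\hat P_x$ be the empirical cost and transition. Define
$$d_c(c;\mathcal D)=\max_{x:\,\mathbf n(x)>0}\min\Big\{|c(x)-z|:\ z\ge0,\ \big(\sqrt z-\sqrt{\hat c(x)}\big)^2\le\iota/\mathbf n(x)\Big\},$$
$$d_P(P;\mathcal D)=\max_{x:\,\mathbf n(x)>0}\min\Big\{\|P_x-z\|_1:\ z\text{ a distribution},\ d_{\rm H}^2(z,\hat P_x)\le\Gamma\iota/\mathbf n(x)\Big\}.$$
Both are zero when $\mathcal D$ is empty. They measure how much drift is needed to reconcile a model with the data.

**Candidates and runs.** A *candidate* is a triple $(\tilde c,\tilde P,\pi)$, with costs in $[0,1]$, such that $\pi$ meets the three bounds of condition 1 in the model $(\tilde c,\tilde P)$. We write $\tilde V$ for the expected cost of $\pi$ in that model. In particular, $(c_k,P_k,\pi_k^\star)$ is a candidate.

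A *run* with limits $(H,U)$ follows $\pi$ until it reaches $g$, takes $H$ steps, or has observed a total cost above $U$. It *fails* if it stops outside $g$. If it plays $x_1,\dots,x_I$, its *novelty* relative to $\mathcal D$ is
$$\nu=\min\Big\{1,\sum_{i\le I}\frac1{\mathbf n^+(x_i)}\Big\},\qquad \mathbf n^+=\max\{1,\mathbf n\},$$
where the counts are taken before the run.

The next lemma compares a run with the candidate's prediction. Write $\tilde{\mathbb E}$ for expectation when next states are drawn from $\tilde P$ and costs keep their true distributions.

**Lemma 1.** *Condition on the history before a run in episode $k$. Let $\epsilon=d_P(\tilde P;\mathcal D)+d_P(P_k;\mathcal D)$, and let $t$ bound the expected hitting time of $\pi$ under $\tilde P$ from the starting state. Every $[0,1]$-valued function $f$ of the run satisfies*
$$\mathbb Ef\le\tilde{\mathbb E}f+8\epsilon t+36\sqrt{\Gamma\iota\,\mathbb E\nu},\tag{1}$$
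$$\mathbb Ef\le2\tilde{\mathbb E}f+16\epsilon t+648\,\Gamma\iota\,\mathbb E\nu.\tag{2}$$

Drift is charged for the predicted length $t$ of the run, even if its true length is much larger.

**Rescue.** When an episode goes wrong, Algorithm 1 finishes it. Let $a=2^{10}$ and $M=\lceil2^{14}\Gamma N\iota^2\rceil$. Call a model $(c,P)$ *consistent* with $\mathcal D$ if
$$d_c(c;\mathcal D)/B_\star+d_P(P;\mathcal D)\le1/(aT_{\max}).$$

> **Algorithm 1: Rescue**
>
> The dataset $\mathcal D$ and the current *segment* of runs persist between calls. Repeat until $g$ is reached:
> 1. If there is no segment yet, or the segment has $M$ runs, or no candidate is consistent with $\mathcal D$, then open a new segment and empty $\mathcal D$.
> 2. Run any consistent candidate with limits $(\lceil aT_{\max}\rceil,9aB_\star)$, and add the samples to $\mathcal D$.

**Lemma 2.** *Suppose Algorithm 1 is called in $F$ adaptively chosen episodes. Every call ends almost surely. For an absolute constant $C_1\ge1$, the expected total cost of the calls is at most*
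$$C_1B_\star\Big(\mathbb EF+M+M\min\big\{\mathbb EF,\ T_{\max}(\Delta_c/B_\star+\Delta_P)\big\}\Big).$$

The proofs are in Appendix C. The two arguments of this minimum lead to the two arguments of $\Lambda$.

## 5 A Minimax Optimal Algorithm

Algorithm 2 makes one run per episode and calls Algorithm 1 if that run fails. Its parameter $G\ge B_\star$ is the price assigned to a failure.

> **Algorithm 2: Penalized Optimism with Three Windows**
>
> Keep datasets $\mathcal D_c,\mathcal D_1,\mathcal D_2$ with window lengths $W_c,W_1,W_2$. For $k=1,\dots,K$:
> 1. Empty each dataset whose window length divides $k-1$.
> 2. Choose a candidate minimizing $\tilde V(s_{\rm init})+2^{13}\iota T_\star\,\mathrm{pen}(\tilde c,\tilde P)$, where
> $$\mathrm{pen}(c,P)=d_c(c;\mathcal D_c)+B_\star d_P(P;\mathcal D_1)+G\,d_P(P;\mathcal D_2).$$
> 3. Run it with limits $(\lceil KT_\star\rceil,12G\iota)$, and add the samples to all three datasets.
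> 4. If the run failed, call Algorithm 1.

A minimizer exists because the candidates form a compact set on which the objective is continuous. We use the windows
$$W_c=\max\Big\{(B_\star N)^{1/3}\big(\tfrac K{T_\star\Delta_c}\big)^{2/3},\sqrt{\tfrac{GNK}{T_\star\Delta_c}}\Big\},\quad W_1=(\Gamma N)^{1/3}\big(\tfrac K{T_\star\Delta_P}\big)^{2/3},\quad W_2=\sqrt{\tfrac{\Gamma NK}{T_\star\Delta_P}},$$
each rounded up and capped at $K$.

The two transition windows correspond to the two parts of Lemma 1. Expected cost must be predicted with small additive error, which calls for (1) and a long window. The failure probability is needed only up to a constant factor, so (2) and a short window suffice. The large price $G$ therefore multiplies only the drift within the short window.

**Lemma 3.** *Let $Y_k$ be the cost of the run in step 3 of episode $k$, and let $F$ be the number of these runs that fail. Then*
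$$\mathbb E\Big[\sum_k\big(Y_k-V_k^\star(s_{\rm init})\big)+GF\Big]=\tilde O\Big(\Psi_0(\Gamma N)+G\Gamma N+\sqrt{G\Gamma NT_\star(\Delta_c+G\Delta_P)K}\Big).$$

Combining Lemmas 2 and 3 gives the upper bound. See Appendix D for the proofs.

**Theorem 3.** *With the better of the two choices $G=C_1B_\star$ and $G=2C_1B_\star M$, Algorithm 2 ensures $\mathbb E[R_K]=\tilde O(\Psi(\Gamma N)+B_\star\Gamma N)$. Together with Theorem 2, this gives, for every constant $\Gamma\ge3$,*
$$\min\{\mathfrak R_\Gamma,B_\star K\}=\tilde\Theta\big(\min\{\Psi(N),B_\star K\}\big).$$

To interpret the rate, let $\Delta_c=0$, $\Delta_P=\rho K$ and $K\ge N/(T_\star\rho)$. Until it reaches $B_\star$, the minimax regret per episode is
$$\tilde\Theta\Big(B_\star\Big[(NT_\star\rho)^{1/3}+\min\big\{NT_{\max}\rho,\ \sqrt{N^3T_\star\rho}\big\}\Big]\Big).$$
It reaches $B_\star$ at $\rho=\tilde\Theta(1/(N\min\{T_{\max},N^2T_\star\}))$. The polynomial dependence on $T_{\max}$ stops once $T_{\max}\ge N^4T_\star$. In that case the cube-root law holds for $T_\star\rho\le N^{-7}$, and a square-root law takes over above this value.

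## 6 Conclusion

Slow states increase dynamic regret even when no optimal policy visits them. We have determined their price for models with a bounded number of successors. For dense transitions our lower bounds still apply, but the upper bound can be larger by a factor of up to $\Gamma^2$, and we have not closed this gap. Our algorithm also needs the problem parameters, and we do not claim that its optimization over candidates is efficient. An efficient algorithm with the same guarantee would be of interest.

## Appendix A. Preliminaries

**Extra Notations.** In the appendices we write $B=B_\star$, $T=T_\star$ and $\tau=T_{\max}$. For a run of $(\tilde c,\tilde P,\pi)$ in episode $k$, we use:

- $Y$ for its observed cost;
- $\bar Y=\sum_{i\le I}c_k(x_i)$ for its mean cost;
- $Z=\sum_{i\le I}\tilde c(x_i)$ for its predicted cost.

Between two resets, a dataset receives at most $m=\max\{K\lceil KT\rceil,M\lceil a\tau\rceil\}$ samples. For large $C_0$ we have $3\ln(1+m)\le\iota$.

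**Auxiliary Lemmas.** The following three lemmas are used only for the upper bound.

**Lemma 4.** *Suppose a dataset is emptied in episode $k_0$. Given the past, the following holds with probability at least $1-1/(4KT)$, at all times until the next reset. In episode $k$, the distances $d_c(c_k;\mathcal D)$ and $d_P(P_k;\mathcal D)$ are at most the cost variation and the transition variation, respectively, between episodes $k_0$ and $k$.*

*Proof.* Let $X$ be a running sum of adapted $[0,1]$-valued variables, and let $\mu\le m$ be the sum of their conditional means. For $|\lambda|\le1$,
$$\exp\big(\lambda(X-\mu)-\lambda^2\mu\big)\ \text{ is a supermartingale,}\tag{3}$$
because $e^\lambda-1\le\lambda+\lambda^2$. Put $r=\iota/9$. By Ville's inequality, except with probability $2(\log_2m+2)e^{-r}$, we have $|X-\mu|\le\lambda\mu+r/\lambda$ at all times for every $\lambda=2^{-j}$ with $0\le j\le\lceil\log_2m\rceil$.

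If $\mu\le r$, taking $\lambda=1$ gives $|X-\mu|\le2r$. Otherwise, taking $\lambda\in[\sqrt{r/\mu},2\sqrt{r/\mu}]$ gives $|X-\mu|\le3\sqrt{\mu r}$. In both cases $(\sqrt X-\sqrt\mu)^2\le\iota$.

Apply this to the costs of each pair and to the indicator of each of its successors. For large $C_0$, a union bound gives the stated probability. On this event, the true means and true transitions, averaged over the samples of a pair, are feasible values of $z$ in the definitions of $d_c$ and $d_P$. These averages differ from $c_k$ and $P_k$ by at most the stated variations. ∎

**Lemma 5.** *The novelties of the runs added to a dataset between two resets sum to at most $N\iota$.*

*Proof.* If a run plays $x$ exactly $r_x$ times, then
$$\nu\le\sum_x\min\Big\{1,\frac{r_x}{\mathbf n^+(x)}\Big\}\le3\sum_x\ln\frac{\mathbf n(x)+1+r_x}{\mathbf n(x)+1}.$$
The sum over runs telescopes to at most $3N\ln(1+m)$. ∎

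**Lemma 6.** *Consider a run in episode $k$ with novelty $\nu$ relative to $\mathcal D$. Let $\epsilon_c=d_c(\tilde c;\mathcal D)+d_c(c_k;\mathcal D)$, $\alpha\in(0,1]$ and $y>0$.*

1. *If $\nu<1$, then $\bar Y\le(1+\alpha)Z+2\epsilon_cI+8\iota\nu/\alpha$.*
2. *$\mathbb E[Y\,\mathbb I\{\bar Y\le y\}]\le\mathbb E\min\{\bar Y,y\}$.*
3. *$\Pr(Y>3y,\ \bar Y\le y)\le e^{-y}$.*

*Proof.* If $\nu<1$, every played pair $x$ has $\mathbf n(x)>0$. Let $z$ and $\tilde z$ attain the inner minimum in $d_c$ for $c_k(x)$ and $\tilde c(x)$. Then $\sqrt z\le\sqrt{\tilde z}+2\sqrt{\iota/\mathbf n(x)}$, so $z\le(1+\alpha)\tilde z+8\iota/(\alpha\mathbf n(x))$. Hence
$$c_k(x)\le(1+\alpha)\tilde c(x)+2\epsilon_c+8\iota/(\alpha\mathbf n(x)),$$
and summing over the run proves part 1.

For part 2, stop just before the step at which the running mean cost would exceed $y$. This rule is predictable, so the cost observed until then has expectation at most $\mathbb E\min\{\bar Y,y\}$. That cost equals $Y$ when $\bar Y\le y$.

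Part 3 follows from $\mathbb Ee^{Y-2\bar Y}\le1$, which is (3) with $\lambda=1$. ∎

## Appendix B. Omitted Details in Section 3

### B.1 Gates and Traps

A hard instance combines one gate with one trap, whose entrance is called $u_0$. Its parameters are an integer $n>8$, a probability $p\in(0,1]$ and a price $G$. All costs are deterministic.

Each component contains one or more *layers* of $n$ *doors*. In each layer one door is *planted*. The planted door is drawn uniformly and independently for each block of $\ell$ consecutive episodes, where $\ell$ depends on the layer. All draws are made before learning starts. Certain events are designated as *probes* of a door; the learner need not observe them.

**Transition gate.** The state $s_{\rm init}$ has $n$ free actions. Action $j$ stays with probability $1-1/T$, moves to $g$ with probability $(1-p)/T$, and probes door $j$ with probability $p/T$. A probe leads to $g$ if the door is planted and to $u_0$ otherwise.

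**Cost gate.** The state $s_{\rm init}$ has $n$ free actions. Action $j$ moves to $g$ with probability $1-p$. Otherwise it probes door $j$ by moving to a state $v_j$. At $v_j$ the learner can move to $u_0$ for free or play a *road*. The road moves to $g$ with probability $\vartheta=\max\{2p/T,1/\tau\}$ and otherwise stays at $v_j$. It costs $G\vartheta$ per step, or nothing if door $j$ is planted. We require $G\vartheta\le1$.

**Transition trap.** Here $G=Bn/8$. The state $u_0$ has $n$ actions, each of cost $B/\tau$. Action $j$ stays with probability $1-1/\tau$ and otherwise probes door $j$. Upon a probe, a coin of bias $8/n$ is tossed, and heads leads to $g$. Tails leads to $g$ if the door is planted and to $u_0$ otherwise.

**Cost trap.** This trap has $J$ layers, with $n=8J2^J$. We require
$$\theta=4J/\tau\le1,\qquad G\le\min\{2^JB,1/\theta\}.$$
For $0\le i\le J$ put $q_i=2^{i-J}$. A *road of level $i$* is an action of cost $G\theta q_i$. It stays in place with probability $1-\theta$, moves to $g$ with probability $\theta q_i$, and moves to $u_{i+1}$ with probability $\theta(1-q_i)$. Note that $q_J=1$.

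The only action at $u_0$ is a road of level $0$. For $1\le i\le J$, the state $u_i$ has $n$ free actions. Action $j$ probes door $j$ of layer $i$ by moving to a state $w_{i,j}$. There the learner can return to $u_0$ for free or play a road of level $i$. This road is free if the door is planted.

**Values and hitting times.** Every pair has at most three successors, and every episode ends almost surely under any learner. At $s_{\rm init}$, the planted action is the unique optimal action. It has value $0$, and its hitting time is $T$ in the transition gate and $1+p/\vartheta\le T$ in the cost gate.

In the transition trap, which we combine only with the transition gate, the optimal cost is $B$ and the optimal hitting time is $\tau$.

In the cost trap, the optimal policy uses the planted doors and their roads, and moves to $u_0$ from behind any other door, including those of a cost gate. Its cost is at most $Gq_0\le B$, and its hitting time is at most $(J+1)(1+1/\theta)\le\tau$. From the planted state $v_j$, the hitting time is $1/\vartheta\le\tau$. Thus conditions 1 and 3 hold with $\Gamma=3$.

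**Block lengths and variation.** Put $\Phi=GKp$. A layer is redrawn at most $K/\ell$ times. Multiplying by the change per redraw gives the last column below. The column $\kappa$ is used in Lemma 7.

| Component | $\ell$ | $\kappa$ | Change per redraw | Total variation, at most |
|---|---|---|---|---|
| Transition gate | $\lceil n/(8p)\rceil$ | $1$ | $2p/T$ in $P$ | $\frac{16\Phi^2}{nG^2TK}$ |
| Cost gate | $\lceil n/(8p)\rceil$ | $1$ | $G\vartheta$ in $c$ | $\frac{16\Phi^2}{nGTK}+\frac{8\Phi}{n\tau}$ |
| Transition trap | $\lceil1/p\rceil$ | $n/8$ | $2/\tau$ in $P$ | $\frac{2\Phi}{G\tau}$ |
| Cost trap, layer $i$ | $\lceil2^{i-1}/p\rceil$ | $2^{J-i+1}$ | $G\theta q_i$ in $c$ | $\frac{64J^3\Phi}{n\tau}$ over all layers |

If $Kp\le n/8$, the gate is never redrawn and uses no variation.

**Lemma 7.** *On average over the planted doors, every learner has $\mathbb E[R_K]\ge\Phi/2$.*

*Proof.* Call an arrival at $g$ *paid* if it uses a road that is not free, or a toss of heads in the transition trap. The cost of every step equals $G$ times the probability of a paid arrival at that step. Hence the expected cost of an episode is $G$ times the probability that it ends with a paid arrival.

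Call an episode *marked* if it probes the gate. Given the earlier episodes and all planted doors, this has probability exactly $p$. Only marked episodes contain probes. A marked episode that probes no planted door ends with a paid arrival.

The expected number of probes of a layer in one episode is at most $p\kappa$, whether or not any door is planted:

- A gate is probed only once in a marked episode.
- Each probe of the transition trap ends the episode with probability at least $8/n$.
- Each visit to $u_i$ in the cost trap follows the completion of a road of level $i-1$, and each such completion ends the episode with probability $q_{i-1}$.

Now fix a layer and one of its blocks, and condition on all other planted doors. Consider the reference process in which no door of this layer is planted during this block. If door $j$ is planted instead, the two processes can be coupled to agree until the first probe of $j$ in the block. Averaging over $j$, the first probe of the planted door falls in any given episode of the block with probability at most $p\kappa/n$.

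Suppose that episode $k$ of the block probes the planted door. Then either the first such probe is in episode $k$, or it is in one of at most $\ell-1$ earlier episodes and episode $k$ is marked. This has probability at most
$$\frac{p\kappa}n\big(1+p(\ell-1)\big).$$
By the table, this is at most $p/4$ for either gate and for the transition trap. For layer $i$ of the cost trap it is at most $p\,2^{J-i+1}2^i/n=p/(4J)$.

So each episode ends with a paid arrival with probability at least $p-p/4-p/4=p/2$. Since $V_k^\star(s_{\rm init})=0$, the regret is at least $GKp/2$. ∎

### B.2 Proof of Theorem 1

We may assume $\Delta_P>0$. Combine the transition gate and the transition trap, with $n=\lfloor N/2\rfloor$ and
$$Kp=\min\Big\{K,\ \frac{\tau\Delta_P}4,\ \max\Big\{\frac n8,\sqrt{\frac{nT\Delta_PK}{32}}\Big\}\Big\}.$$
The trap uses variation at most $2Kp/\tau\le\Delta_P/2$. The gate either never changes or uses at most $16Kp^2/(nT)\le\Delta_P/2$. By Lemma 7, some realization of the planted doors gives regret at least $BnKp/16$. ∎

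### B.3 Proof of Theorem 2

We use the known lower bound in the following form. The two caps ensure that the stationary periods of its construction contain $\Omega(N)$ episodes, as that construction requires. Its instances have two successors per pair and hitting times of order $T$ from every state.

**Lemma 8** (Chen and Luo, 2022, Theorems 1, 7 and 8).
$$\mathfrak R_3=\Omega\Big(\min\big\{BK,\ B\sqrt{NK}+B(NT\Delta_P)^{1/3}K^{2/3}\big\}+\min\big\{K,\ (BNT\Delta_c)^{1/3}K^{2/3}\big\}\Big).$$

The next lemma embeds the hidden-change argument for bandits.

**Lemma 9.** $\mathfrak R_3=\Omega(\min\{BK,\sqrt{BNT\Delta_cK}\})$.

*Proof.* Assume $\Delta_c>0$, and let $n=\lfloor N/2\rfloor-1$ and $r=\lceil\sqrt{4BK/(nT\Delta_c)}\rceil$. If $nr^2>K$, then $r\ge2$, and so $T\Delta_c<16B$. The claim then follows from the term $B\sqrt{NK}$ in Lemma 8.

Otherwise, let $s_{\rm init}$ have free actions leading to states $v_0,\dots,v_n$. Each $v_j$ has one action, which moves to $g$ with probability $2/T$ and otherwise stays. Its cost is $B/T$ for $j=0$ and $2B/T$ for $j\ge1$, giving values $B/2$ and $B$.

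Form $\lfloor K/(nr^2)\rfloor$ periods, each consisting of $r$ blocks of $nr$ episodes. Independently in each period, with probability $1/2$, choose a uniform block and a uniform $j\ge1$, and make $v_j$ free during that block. Each period uses variation at most $4B/T$, so the total is at most $\Delta_c$.

Fix a period and condition on the past. Let $X$ count its episodes that choose some $j\ge1$ when no change is made. If $\mathbb EX\ge nr/2$, the unchanged period has regret at least $nrB/4$. Otherwise, in a changed period, the learner misses the free state throughout its block with probability at least $1/2$. This again gives regret at least $nrB/4$.

Each period therefore contributes at least $nrB/8$. The total is at least $BK/(16r)$, which proves the claim. ∎

If $(BNT\Delta_c)^{1/3}K^{2/3}$ exceeds $K$, it is at most $\sqrt{BNT\Delta_cK}$. Hence Lemmas 8 and 9 cover every term of $\Psi(N)$ except $\Lambda(N)$. It remains to prove a bound of order $\Lambda'/\ln^4N$, where $\Lambda'=\min\{BK,\Lambda(N)\}$.

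If $\Delta_c\le B\Delta_P$, Theorem 1 already gives $\Omega(\Lambda')$. So assume $\Delta_c>B\Delta_P$, which implies $\Lambda'\le2N\tau\Delta_c$.

Let $J\ge1$ be the largest integer with $64J^22^J\le N$, and let $n=8J2^J$. By maximality,
$$N\le512J^22^J=64Jn.$$
If $\tau<4J$, then $\Lambda'\le8J\min\{BK,N\Delta_c\}\le8J\min\{BK,\sqrt{BNT\Delta_cK}\}$, and Lemma 9 suffices. Otherwise use the cost trap with
$$G=\min\Big\{2^JB,\frac\tau{4J}\Big\},\qquad\Phi=\frac{\gamma\Lambda'}{J^4},\qquad p=\frac\Phi{GK},$$
where $\gamma>0$ is a small absolute constant.

With either gate, there are at most $3n(J+1)+1\le N$ pairs. Since $G\ge B/J$ and $\Lambda'\le BK$, we have $p\le1$ and $G\vartheta=\max\{2\Phi/(KT),G/\tau\}\le1$. The trap uses cost variation at most
$$\frac{64J^3\Phi}{n\tau}=O(\gamma\Delta_c).\tag{4}$$
The term $8\Phi/(n\tau)$ of the cost gate is smaller than this. We now choose the gate.

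If $G=\tau/(4J)$, take the cost gate. Since $\Phi\le TK$, its remaining variation is at most $64J\Phi/(n\tau)$, which is also bounded by (4).

Otherwise $G=2^JB\ge BN/(512J^2)$. By the definition of $\Lambda$, at least one of the following cases holds.

1. $\Lambda'\le3BN^2$. Then $Kp=\Phi/G=O(\gamma n)$, which is at most $n/8$ for small $\gamma$. Either gate is never redrawn.
2. $\Lambda'\le3N\sqrt{BT\Delta_cK}$. Take the cost gate, for which $16\Phi^2/(nGTK)=O(\gamma^2\Delta_c)$.
3. $\Lambda'\le3BN\sqrt{NT\Delta_PK}$. Take the transition gate, for which $16\Phi^2/(nG^2TK)=O(\gamma^2\Delta_P)$.

For small $\gamma$, both budgets are respected in every case. Lemma 7 gives regret at least $\gamma\Lambda'/(2J^4)$, and $J\le\log_2N$. ∎

## Appendix C. Omitted Details in Section 4

### C.1 Proof of Lemma 1

Write $P=P_k$. For any two distributions $p,q$ and any $[0,1]$-valued $f$, the triangle inequality gives
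$$\big|\sqrt{\mathbb E_pf}-\sqrt{\mathbb E_qf}\big|\le d_{\rm H}(p,q).\tag{5}$$

**Step 1: separating drift from estimation error.** Let $\beta_x=\Gamma\iota/\mathbf n^+(x)$. We construct transitions $Q$ such that, for every pair $x$,
$$\tfrac12\|Q_x-\tilde P_x\|_1\le8\epsilon,\qquad d_{\rm H}^2(Q_x,P_x)\le16\beta_x.\tag{6}$$
If $\mathbf n(x)=0$, take $Q_x=\tilde P_x$. Otherwise there are distributions $z,\tilde z$ with
$$\|P_x-z\|_1+\|\tilde P_x-\tilde z\|_1\le\epsilon,\qquad d_{\rm H}(z,\tilde z)\le2\sqrt{\beta_x}.$$
If $\epsilon\le\beta_x$, then $Q_x=\tilde P_x$ again works, because $d_{\rm H}^2$ is at most the $\ell_1$ distance.

If $\epsilon>\beta_x$, a maximal coupling gives a Markov kernel that sends $z$ to $P_x$ and moves a point drawn from $z$ with probability at most $\epsilon/2$. Let $Q_x$ be the image of $\tilde z$ under this kernel. Data processing gives $d_{\rm H}(Q_x,P_x)\le2\sqrt{\beta_x}$. By (5), the kernel moves a point drawn from $\tilde z$ with probability at most $(\sqrt{\epsilon/2}+2\sqrt\epsilon)^2\le7.5\epsilon$. This proves (6).

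Couple the runs under $Q$ and $\tilde P$ until they first differ. By (6),
$$\mathbb E_Qf\le\tilde{\mathbb E}f+8\epsilon\,\tilde{\mathbb E}I\le\tilde{\mathbb E}f+8\epsilon t.\tag{7}$$

**Step 2: comparing $Q$ with $P$.** Along the true run, let $L_i$ be the product of the likelihood ratios $Q/P$ of the first $i$ transitions. The squared Hellinger distance between the two laws of the run is $2-2\mathbb E\sqrt{L_I}$. Given the history before step $i$, the mean of $\sqrt{L_i}$ is $\sqrt{L_{i-1}}\,(1-\frac12d_{\rm H}^2(Q_{x_i},P_{x_i}))$.

Let $\sigma$ be the first $i$ at which $i=I$, or $L_i>4$, or $\sum_{j\le i}1/\mathbf n^+(x_j)\ge1$. Then $\sum_{i\le\sigma}1/\mathbf n^+(x_i)\le2\nu$, and so
$$D:=2-2\mathbb E\sqrt{L_\sigma}=\mathbb E\sum_{i\le\sigma}\sqrt{L_{i-1}}\,d_{\rm H}^2(Q_{x_i},P_{x_i})\le64\Gamma\iota\,\mathbb E\nu.$$
Since $\mathbb EL_\sigma\le1$, we also have $\mathbb E(\sqrt{L_\sigma}-1)^2\le D$.

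On the event $\sigma<I$, either $L_\sigma>4$, or $L_\sigma\le4$ and $\nu=1$. In both cases $\sqrt{L_\sigma}\le2(\sqrt{L_\sigma}-1)^2+2\nu$. Therefore
$$2-2\mathbb E\sqrt{L_I}\le D+2\mathbb E\big[\sqrt{L_\sigma}\,\mathbb I\{\sigma<I\}\big]\le5D+4\mathbb E\nu\le324\Gamma\iota\,\mathbb E\nu.$$
With (5) and (7), this yields
$$\sqrt{\mathbb Ef}\le\sqrt{\tilde{\mathbb E}f+8\epsilon t}+18\sqrt{\Gamma\iota\,\mathbb E\nu}.$$
Squaring gives (2). Inequality (1) follows because $u^2-v^2\le2(u-v)$ for $0\le v\le u\le1$. ∎

### C.2 Proof of Lemma 2

Call a run *clean* if the true model is consistent with $\mathcal D$ when the run starts. For a clean run, $\epsilon\le2/(a\tau)$ in Lemma 1 and $\epsilon_c\le2B/(a\tau)$ in Lemma 6.

Let $f=\mathbb I\{Z\ge aB\text{ or }I\ge a\tau\}$. Markov's inequality gives $\tilde{\mathbb E}f\le2/a$. By (2) with $t=\tau$,
$$\mathbb Ef\le36/a+648\Gamma\iota\,\mathbb E\nu.$$
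If $f=0$ and $\nu\le1/(8\iota)$, part 1 of Lemma 6 with $\alpha=1$ gives $\bar Y\le2aB+4B+1\le3aB$. In that case the run can fail only if $Y>9aB$. By part 3 of Lemma 6, a clean run therefore fails with conditional probability at most
$$36/a+656\Gamma\iota\,\mathbb E\nu+e^{-3aB}\le1/16+656\Gamma\iota\,\mathbb E\nu.$$
By Lemma 5, the expected number of failed clean runs in a segment is at most $M/16+656\Gamma N\iota^2\le M/8$.

Call a segment *regular* if the event of Lemma 4 holds for it and it has at most $M/2$ failed clean runs. Given the history at its opening, a segment is regular with probability at least $1/2$. Hence the expected number of segments is at most twice the expected number of regular segments.

Consider a regular segment opened in episode $k$, and suppose the next segment is opened in episode $k'$. Let $v$ be the cost variation divided by $B$, plus the transition variation, between episodes $k$ and $k'$.

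- Suppose $v>1/(a\tau)$. Then $k<k'$, and the variations of different segments are counted over disjoint ranges. There are at most $\min\{F,\,a\tau(\Delta_c/B+\Delta_P)\}$ such segments.
- Suppose $v\le1/(a\tau)$. Then the true model stayed consistent until the segment was closed. So the segment had $M$ runs, all clean, and at least $M/2$ of them reached $g$. There are at most $2F/M$ such segments.

At most one segment has no successor. The expected number of segments is thus at most
$$2+4\,\mathbb EF/M+2\min\{\mathbb EF,\ a\tau(\Delta_c/B+\Delta_P)\}.$$
This is finite, so every call ends almost surely. Each segment costs at most $(9aB+1)M$, which proves the bound. ∎

## Appendix D. Omitted Details in Section 5

### D.1 Proof of Lemma 3

Put $H=\lceil KT\rceil$, $U=12G\iota$, $b=B\iota$ and $\lambda=2^{13}\iota T$, and fix $\alpha\in(0,1]$. Consider the run in step 3 of episode $k$, and condition on the earlier history. Let $\nu_c,\nu_1,\nu_2$ be its novelties relative to the three datasets. For each dataset, let $\epsilon_c$, $\epsilon_1$ or $\epsilon_2$ be the sum of the distances of the chosen model and the true model. Thus
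$$\epsilon_c+B\epsilon_1+G\epsilon_2=\mathrm{pen}(\tilde c,\tilde P)+\mathrm{pen}(c_k,P_k).\tag{8}$$

**Step 1: removing cost noise.** We have $Y\le U+1$, and failure implies $I=H$ or $Y>U$. Parts 2 and 3 of Lemma 6, with $y=U/3$, give
$$\mathbb E[Y+G\,\mathbb I\{\text{failure}\}]\le\mathbb EX+1/K,$$
where
$$X=\min\{\bar Y,U/3\}+2U\,\mathbb I\{\bar Y>U/3\}+G\,\mathbb I\{I=H\}\le3U.$$

**Step 2: a pathwise bound.** Let $f=\min\{1,\ \mathbb I\{Z>b\}+\mathbb I\{I=H\}+\epsilon_cI/U\}$. We claim that
$$X\le\min\{Z,b\}+\alpha b+28Uf+(3U+112\iota/\alpha)\nu_c.\tag{9}$$
This is immediate if $f=1$ or $\nu_c=1$. Otherwise $Z\le b$, $I<H$ and $\epsilon_cI=Uf$. Part 1 of Lemma 6 then gives $\bar Y\le Z+\alpha b+r$, where $r=2Uf+8\iota\nu_c/\alpha$.

If $\bar Y\le U/3$, then $X=\bar Y$ and (9) holds. If $\bar Y>U/3$, then $r>U/3-2b\ge U/6$. So $X=7U/3\le14r$, and (9) holds again.

**Step 3: using the two transition windows.** Under $\tilde P$, the remaining predicted cost from any state exceeds $2B$ with probability at most $1/2$. One step costs at most $1\le B$. By the strong Markov property, $Z>3Bj$ has probability at most $2^{-j}$ under $\tilde P$, so $Z>b$ has probability at most $1/K$. Since $\tilde{\mathbb E}I\le T$, we get $\tilde{\mathbb E}f\le2/K+\epsilon_cT/U$.

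Apply (1) with $\mathcal D_1$ to $\min\{Z,b\}/b$, and (2) with $\mathcal D_2$ to $f$, both with $t=T$:
$$\mathbb E\min\{Z,b\}\le\tilde V(s_{\rm init})+8b\epsilon_1T+36b\sqrt{\Gamma\iota\,\mathbb E\nu_1},$$
$$28U\,\mathbb Ef\le56\epsilon_cT+448U\epsilon_2T+\tilde O(G/K+G\Gamma\,\mathbb E\nu_2).$$
The three terms containing an $\epsilon$ sum to at most $\lambda(\epsilon_c+B\epsilon_1+G\epsilon_2)$.

The true model with its optimal policy is a candidate, so the choice in step 2 of Algorithm 2 ensures
$$\tilde V(s_{\rm init})+\lambda\,\mathrm{pen}(\tilde c,\tilde P)\le V_k^\star(s_{\rm init})+\lambda\,\mathrm{pen}(c_k,P_k).$$
Combining these bounds with (8) and (9),
$$\begin{aligned}\mathbb E[Y+G\,\mathbb I\{\text{failure}\}]-V_k^\star(s_{\rm init})\le{}&2\lambda\,\mathrm{pen}(c_k,P_k)\\&+\tilde O\Big(\tfrac GK+\alpha B+\big(G+\tfrac1\alpha\big)\mathbb E\nu_c+B\sqrt{\Gamma\,\mathbb E\nu_1}+G\Gamma\,\mathbb E\nu_2\Big).\end{aligned}$$

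**Step 4: summing over episodes.** Each dataset is empty in the first episode of its window, and $\mathrm{pen}\le5G$ always. Lemma 4 therefore gives
$$\sum_k\mathbb E\,\mathrm{pen}(c_k,P_k)\le(W_c-1)\Delta_c+B(W_1-1)\Delta_P+G(W_2-1)\Delta_P+O(G/T).$$
By Lemma 5, the novelties for a window length $W\le K$ sum to at most $2N\iota K/W$. Take $\alpha=\min\{1,\sqrt{N/(BW_c)}\}$, and apply the Cauchy–Schwarz inequality to the terms with $\nu_1$. Up to logarithmic factors, the quantity in Lemma 3 is at most
$$\begin{aligned}&K\sqrt{\frac{BN}{W_c}}+\frac{GNK}{W_c}+T(W_c-1)\Delta_c\\&\quad+BK\sqrt{\frac{\Gamma N}{W_1}}+BT(W_1-1)\Delta_P\\&\quad+\frac{G\Gamma NK}{W_2}+GT(W_2-1)\Delta_P.\end{aligned}$$
With the windows of Section 5, these three lines are bounded, respectively, by constant multiples of
$$\begin{aligned}&\sqrt{BNK}+(BNT\Delta_c)^{1/3}K^{2/3}+GN+\sqrt{GNT\Delta_cK},\\&B\sqrt{\Gamma NK}+B(\Gamma NT\Delta_P)^{1/3}K^{2/3},\\&G\Gamma N+G\sqrt{\Gamma NT\Delta_PK}.\end{aligned}$$
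Adding them proves the lemma. ∎

### D.2 Proof of Theorem 3

Write $E=\Gamma N$, so that $M=\tilde O(E)$.

With $G=2C_1BM$, Lemma 2 bounds the expected rescue cost by $G\,\mathbb EF+\tilde O(BE)$. Lemma 3 then gives
$$\mathbb E[R_K]=\tilde O\Big(\Psi_0(E)+BE^2+E\sqrt{BT(\Delta_c+BE\Delta_P)K}\Big).\tag{10}$$

With $G=C_1B$, Lemma 2 bounds it by $G\,\mathbb EF+\tilde O(BE+E\tau(\Delta_c+B\Delta_P))$. Lemma 3 then gives
$$\mathbb E[R_K]=\tilde O\Big(\Psi_0(E)+BE+\sqrt{BET\Delta_cK}+B\sqrt{ET\Delta_PK}+E\tau(\Delta_c+B\Delta_P)\Big).\tag{11}$$
Applying $\sqrt y\le y^{1/3}+y$ with $y=ET\Delta_P/K$ shows that $B\sqrt{ET\Delta_PK}\le\Psi_0(E)+BE\tau\Delta_P$. So this term can be dropped from (11).

Both bounds depend only on known parameters, so the learner can choose the smaller one in advance. That bound is $\tilde O(\Psi(E)+BE)$. For constant $\Gamma$ it is $\tilde O(\Psi(N))$, since $K\ge N$. Theorem 2 and $\mathfrak R_\Gamma\ge\mathfrak R_3$ give the matching lower bound. ∎
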